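# Limit Laws and a Data-Driven Resample Size for the Bootstrap Choice of the Sample Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double bootstrap of Danielsson, de Haan, Peng and de Vries estimates the optimal sample fraction for Hill's estimator consistently when the second-order function is a pure power and the resample size $m$ is $O(n^{1-\varepsilon})$. We sharpen and extend this result for independent observations with a negative second-order parameter. The minimizer of the bootstrap mean squared error is consistent, for $m\to\infty$ and $m\le n$, exactly when $m=o(n)$. Under a smoothness condition we find its limit law, which is Chernoff's distribution at rate $(m/n)^{1/3}$ for large resamples and is normal in a range of smaller ones. We then choose the resample size from the data and remove the pure power assumption. Under the second-order condition alone, the double bootstrap becomes consistent outside a set of sample sizes whose logarithmic measure grows as slowly as one prescribes. No estimator makes that measure finite for every distribution. Under a mild regularity condition, which covers pure powers and logarithmic factors, no sample size is excluded.

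*AMS subject classifications:* 62G32, 62G09, 62E20.

*Key words and phrases:* tail index, bootstrap, resample size, cube root asymptotics, optimal sample fraction.

## 1. INTRODUCTION

Consider independent observations $X_1,\dots,X_n$ from a distribution function $F$ whose tail is regularly varying with index $-1/\gamma$, $\gamma>0$. Replacing $X_i$ by $\max(X_i,1)$ leaves the tail unchanged, so we assume $X_i\ge1$. In terms of the order statistics $X_{n,1}\le\dots\le X_{n,n}$, put
$$M_n^{(i)}(k)=\frac1k\sum_{j=1}^k(\log X_{n,n-j+1}-\log X_{n,n-k})^i .$$
The estimator of Hill (1975) is $\gamma_n(k)=M_n^{(1)}(k)$.

Its bias is governed by the usual second-order condition. With $U$ the inverse of $1/(1-F)$, we assume throughout that
$$\lim_{t\to\infty}\frac{\log U(tx)-\log U(t)-\gamma\log x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0,\quad \rho<0, \tag{1.1}$$
for a function $A$ of ultimately constant sign $\sigma$. Then $|A|\in RV_\rho$, that is, $|A|$ is $t^\rho$ times a slowly varying factor. Write $\beta=-\rho$. The optimal number $k_0(n)$ of order statistics minimizes the asymptotic mean squared error
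$$\frac{\gamma^2}{k}+\frac{A(n/k)^2}{(1+\beta)^2}. \tag{1.2}$$
One wants a statistic $\hat k$ such that
$$\hat k/k_0(n)\xrightarrow{p}1. \tag{1.3}$$

Hall and Welsh (1985) and Hall (1990) achieved (1.3) with prior information about $\rho$, the latter by drawing resamples of size $m\ll n$. Danielsson, de Haan, Peng and de Vries (2001), henceforth DHPV, removed the need for that information. Their main result, Theorem 4, states that for $m=O(n^{1-\varepsilon})$ the bootstrap consistently estimates the optimal $k$ of an auxiliary statistic at sample size $m$. Their Theorem 6 extrapolates from two resample sizes to $n$ and gives (1.3) when $A(t)=ct^\rho$. No rate of convergence is given, and the resample size is chosen heuristically.

We improve both theorems. Theorem 1 finds the exact range of resample sizes for which the bootstrap is consistent. Theorem 2 replaces consistency by a limit law, when $U$ is smooth and $m$ is not too small. The error has cube root behavior for large resamples and Gaussian behavior for smaller ones. Theorem 4 gives a rule for the resample size under which (1.3) holds for *every* $F$ satisfying (1.1), outside an arbitrarily sparse set of sample sizes. The case $\rho=0$ and dependent data are not treated.

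The bootstrap method was developed further by Draisma *et al.* (1999), Gomes and Oliveira (2001) and Qi (2008); Belzile and Davison (2026) review the field. We know of no earlier limit law for the bootstrap minimizer. The nearest results of that kind concern the minimum distance selector (Drees *et al.*, 2020) and convergence rates of block length selectors (Nordman and Lahiri, 2014). Cube root limits go back to Chernoff (1964) and Kim and Pollard (1990). The smoothing effect of averaging over resamples is familiar from Bühlmann and Yu (2002).

The closest predecessor of Theorem 4 is the sequential procedure of Drees and Kaufmann (1998). It satisfies (1.3) when $A(t)\sim ct^\rho$, and they prove efficiency of the resulting Hill estimator in a wider model. By Proposition 6 below, no procedure satisfies (1.3) along all $n$ under (1.1) alone. Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer *et al.* (2025) estimate $\gamma$ without assuming a regularly varying bias. Their rates carry powers of $\log\log n$, and they do not aim at (1.3). Comparing resample sizes on a grid, as our rule does, is an idea found in Bertail *et al.* (1999) and Bickel and Sakov (2008).

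## 2. MAIN RESULTS

The auxiliary statistic of DHPV is $T_m(k)=M_m^{(2)}(k)-2\gamma_m(k)^2$. Let $T_m^*(k)$ be its value on $m$ draws with replacement from $\mathcal X_n=\{X_1,\dots,X_n\}$, and define
$$Q_F(m,k)=\mathrm E\,T_m(k)^2,\qquad Q(m,k)=\mathrm E\big(T_m^*(k)^2\mid\mathcal X_n\big).$$
As in the theorems of DHPV, $Q$ is the exact bootstrap expectation. We make their requirement $k/m\to0$ concrete by minimizing over
$$\mathcal K_m=\{1,\dots,\lfloor m/\log m\rfloor\},\qquad m\ge3.$$
Let $\bar k(m)$ and $k^*(m)$ be the smallest minimizers of $Q_F(m,\cdot)$ and $Q(m,\cdot)$ over $\mathcal K_m$. Likewise (1.2) is minimized over $\mathcal K_n$. Put
$$\kappa=\frac{2\beta}{1+2\beta},\qquad h(x)=\Big(\frac{x}{2-x}\Big)^{2(1-x)}\quad(0<x<1),$$
with $h=1$ elsewhere. Then
$$\bar k\in RV_\kappa,\qquad k_0(n)/\bar k(n)\to h(\kappa). \tag{2.1}$$
DHPV obtain (2.1) for the asymptotic mean squared error. We verify it below for the exact one.

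**THEOREM 1.** *Suppose (1.1) holds.*

(i) *If $L_n\to\infty$ and $L_n=o(\sqrt n)$, then*
$$\max_{L_n\le m\le n/L_n}\Big|\frac{k^*(m)}{\bar k(m)}-1\Big|\xrightarrow{p}0 .$$

(ii) *Let $m=m(n)\to\infty$ with $m\le n$. Then $k^*(m)/\bar k(m)\xrightarrow{p}1$ if and only if $m/n\to0$.*

For the limit law we use a differentiable form of (1.1):
$$U\text{ is }C^2\text{ near }\infty,\qquad A(t):=\frac{tU'(t)}{U(t)}-\gamma\ne0\text{ for large }t,\qquad \frac{tA'(t)}{A(t)}\to\rho<0. \tag{2.2}$$
The Student, Fréchet and Burr distributions satisfy (2.2). Let $W$ be a two-sided standard Brownian motion and $\varphi$ the standard normal density. For $\tau\ge0$ define
$$Z_\tau=\arg\min_{t\in\mathbb R}\Big\{t^2+\int W(t+\tau z)\varphi(z)\,dz\Big\}.$$
Thus $Z_0$ has Chernoff's distribution.

**THEOREM 2.** *Suppose (2.2) holds, $m\to\infty$ and $\theta=m/n\to0$. Put*
$$k=\bar k(m),\qquad \delta=\Big(\frac{8\theta}{\beta(1+2\beta)^2}\Big)^{1/3}.$$

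(i) *If $1/(\delta\sqrt k)\to\tau\in[0,\infty)$, then*
$$\delta^{-1}\Big(\frac{k^*(m)}{k}-1\Big)\xrightarrow{d}Z_\tau .$$
*In particular, the limit is Chernoff's distribution when $\theta k^{3/2}\to\infty$.*

(ii) *If $\theta k^{3/2}\to0$ and $\theta k^{5/2}\to\infty$, then*
$$\theta^{-1/2}k^{-1/4}\Big(\frac{k^*(m)}{k}-1\Big)\xrightarrow{d}N\Big(0,\frac1{\sqrt\pi\,\beta(1+2\beta)^2}\Big).$$

The two cases arise as follows. Near its minimum the bootstrap criterion is a parabola plus a Brownian path. The randomness of the threshold in the resample smooths that path over a relative width $k^{-1/2}$, which may be smaller or larger than $\delta$. The condition $\theta k^{5/2}\to\infty$ says that the scale $\theta^{1/2}k^{5/4}$ of the integer $k^*(m)-k$ tends to infinity, so the conclusion of (ii) cannot hold without it.

For a resample size $n_1$ and $n_2=\lfloor n_1^2/n\rfloor$, the double bootstrap estimator of DHPV is
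$$\hat k_0(n;n_1)=h(\hat\kappa)\,\frac{k^*(n_1)^2}{k^*(n_2)},\qquad \hat\kappa=\frac{\log k^*(n_1)}{\log n_1}. \tag{2.3}$$
Let $\check k_0(n;n_1)$ be the same expression with $\hat\kappa$ replaced by the slope
$$\check\kappa=\frac{\log(k^*(n_1)/k^*(n_2))}{\log(n_1/n_2)}.$$
This change turns a logarithmic rate into one that can be polynomial.

**COROLLARY 3.** *Suppose (2.2) holds and $A(t)=ct^\rho(1+O(t^{-\varepsilon}))$ with $c\ne0$, $\varepsilon>0$. Put $C_*=\lim\bar k(m)/m^\kappa$. There is an $\varepsilon_0>0$, depending on $\rho$ and $\varepsilon$, such that the following holds for $n^{1-\varepsilon_0}\le n_1=o(n)$, with $\delta$ computed at $m=n_1$:*
$$\delta^{-1}\Big(\frac{\check k_0(n;n_1)}{k_0(n)}-1\Big)\xrightarrow{d}2Z_0 .$$
*If also $\delta\log n\to0$, then*
$$(\log n_1)\Big(\frac{\hat k_0(n;n_1)}{k_0(n)}-1\Big)\xrightarrow{p}\frac{h'(\kappa)}{h(\kappa)}\log C_*,$$
*and this limit is nonzero unless $C_*=1$.*

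We now return to an arbitrary slowly varying factor. Theorem 1 requires $n/n_1\to\infty$. The extrapolation in (2.3) requires this ratio to grow slowly, at a rate that depends on $F$. We therefore test the extrapolation on smaller sample sizes, where Theorem 1 supplies the answer.

Fix a nondecreasing, unbounded function $D:\mathbb N\to\mathbb N$ with $D(x)=o(\sqrt x)$. It may grow as slowly as desired. Put $x=\lfloor\log_2n\rfloor$ and $D=D(x)$. For large $n$ and $1\le d\le D$ define
$$\hat\Delta_d(i)=\log\frac{k^*(2^{i-d})^2}{k^*(2^{i-2d})\,k^*(2^i)},\qquad \Psi(d)=2^{-d/3}+\max_{3D\le i\le x-D}|\hat\Delta_d(i)| .$$
The first term of $\Psi$ is the order of $\delta$ at $m=n2^{-d}$. The second is the largest observed extrapolation error. Let $\hat d$ be the smallest minimizer of $\Psi$, and set
$$\hat k(n)=\hat k_0\big(n;\lfloor n2^{-\hat d}\rfloor\big),$$
rounded to the nearest integer in $[1,n-1]$.

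**THEOREM 4.** *Suppose (1.1) holds.*

(i) *There is a nonrandom set $\mathcal E_F\subset\mathbb N$, with $\#(\mathcal E_F\cap[1,x])\le4D(x)^3$ for all $x$, such that*
$$\hat k(n)/k_0(n)\xrightarrow{p}1\qquad\text{as }n\to\infty,\quad\lfloor\log_2n\rfloor\notin\mathcal E_F .$$

(ii) *If $\log|A(e^y)|=\psi(y)+o(1)$ for some $\psi\in C^2$ with $\psi''(y)=O(1/y)$, one can take $\mathcal E_F=\varnothing$.*

The sum of $1/n$ over the excluded $n\le N$ is at most $4D(\lfloor\log_2N\rfloor)^3$, compared with about $\log N$ for all $n\le N$. Part (ii) includes $A(t)\sim ct^\rho$, so nothing is lost in the model of DHPV.

**COROLLARY 5.** *Suppose (1.1) holds. Along the sample sizes of Theorem 4,*
$$\gamma_n(\hat k)-\gamma_n(k_0)=o_p(k_0^{-1/2}),\qquad \sqrt{\hat k}\,\big(\gamma_n(\hat k)-\gamma\big)\xrightarrow{d}N\big(\sigma\gamma/\sqrt{2\beta},\,\gamma^2\big).$$

The following complement shows that the arbitrarily slow divergence in Theorem 4(i) cannot be improved to boundedness.

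**PROPOSITION 6.** *Fix $\gamma>0$, $\rho<0$ and any estimators $\tilde k_n$. There is an $F$ satisfying (2.2) with these parameters and with the following property. If $\tilde k_n/k_0(n)\xrightarrow{p}1$ along $n\notin\mathcal N$, then $\mathcal N$ has positive upper natural density, and hence $\sum_{n\in\mathcal N}1/n=\infty$.*

## 3. PROOFS

We freely use the uniform convergence theorem, Potter's bounds and asymptotic inversion for regularly varying functions (Bingham *et al.*, 1987, Theorems 1.5.2, 1.5.6 and 1.5.12).

Put $q(p)=\log U(1/p)$ and $a(p)=A(1/p)$. Since $\rho<0$, condition (1.1) gives
$$q(p)=c_0-\gamma\log p+r(p),\qquad r(p)\sim-a(p)/\beta\quad(p\to0)$$
for a constant $c_0$ (de Haan and Ferreira, 2006, Theorem B.2.2). The function $r$ is bounded on $(0,1)$, and
$$\sup_{0<v\le1}\Big|\frac{r(pv)-r(p)}{a(p)}-\frac{1-v^\beta}{\beta}\Big|\to0 . \tag{3.1}$$
Define $\mu=(\mu_1,\dots,\mu_4)$ and $b$ by
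$$\mu_i(p)=\int_0^1(q(pv)-q(p))^i\,dv,\qquad b=\mu_2-2\mu_1^2 .$$
These functions are bounded. Let $\mu_i^0=i!\,\gamma^i$. By (3.1),
$$\mu_i(p)=\mu_i^0+(c_i+o(1))a(p),\qquad b(p)\sim-\frac{2\gamma\beta}{(1+\beta)^2}\,a(p), \tag{3.2}$$
where $c_i=i\int_0^1(-\gamma\log v)^{i-1}(1-v^\beta)\beta^{-1}dv$. In particular $c_1=1/(1+\beta)$ and $c_2=2\gamma(2+\beta)/(1+\beta)^2$.

Let $\hat\mu$ and $\hat b$ be the same functions for the empirical distribution. With $l=\lfloor np\rfloor$,
$$\hat\mu_i(p)=\frac{l}{np}M_n^{(i)}(l),$$
which is read as $0$ if $l=0$.

Let $P_k$ be the $(k+1)$th smallest of $m$ independent uniform variables, independent of the data. We write $\mathrm E^*$ for expectation over these variables only. We use the following standard facts about the beta distribution. If $k\in\mathcal K_m$ and $k\to\infty$, then $\sqrt k(mP_k/k-1)$ is asymptotically standard normal with bounded fourth moment, and for each $\varepsilon>0$ there is a $c>0$ with
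$$\Pr(|mP_k/k-1|>\varepsilon)=O(e^{-ck}). \tag{3.3}$$

**LEMMA 7.** *There are polynomials $w^{(1)},w^{(2)},w^{(3)}$ in four variables such that, with $w_k=w^{(1)}+w^{(2)}/k+w^{(3)}/k^2$,*
$$Q_F(m,k)=\mathrm E^*\Big[b(P_k)^2+\frac{w_k(\mu(P_k))}k\Big],\qquad Q(m,k)=\mathrm E^*\Big[\hat b(P_k)^2+\frac{w_k(\hat\mu(P_k))}k\Big].$$
*Both integrands are nonnegative. Moreover $w^{(1)}(\mu^0)=4\gamma^4$, and $\inf_kw_k$ is bounded below by a positive constant near $\mu^0$.*

*Proof.* Given $P_k=p$, the $k$ log-excesses, in random order, are independent copies of $q(pV)-q(p)$ with $V$ uniform. This is true for every distribution, including the empirical one. Expanding the conditional expectation of $T_m(k)^2$ gives the formulas, with
$$w^{(1)}=\mu_4-5\mu_2^2-8\mu_1\mu_3+36\mu_1^2\mu_2-24\mu_1^4 .$$
At $\mu^0$, the number $w_k$ is $k$ times the second moment of the statistic computed from exponential excesses. It is therefore positive, and it tends to $4\gamma^4$. The functions $w_k$ are equicontinuous at $\mu^0$, which gives the last assertion. ∎

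Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process and $\xi_j=\Gamma_j/\Gamma_{n+1}$. Our assertions concern only the law of the sample for each $n$, so we may take $\log X_{n,n-j+1}=q(\xi_j)$. The variables $E_j=j\log(\Gamma_{j+1}/\Gamma_j)$ are independent and standard exponential. Put
$$R_l=\sum_{j\le l}(E_j-1),\qquad N_i(l)=\frac1l\sum_{j\le l}\Big(\log\frac{\Gamma_{l+1}}{\Gamma_j}\Big)^i,\qquad\Lambda=N_2-2N_1^2 .$$

**LEMMA 8.** *On a suitable probability space there is a standard Brownian motion $B$ such that, almost surely,*
$$\Lambda(\lfloor t\rfloor)=2B(t)/t+O(t^{-1}\log^2t)\qquad(t\to\infty).$$

*Proof.* From $\log(\Gamma_{l+1}/\Gamma_j)=\sum_{i=j}^lE_i/i$ we get $N_1(l)=1+R_l/l$ and $lN_2(l)=\sum_{i,j\le l}E_iE_j/\max(i,j)$. Hence
$$l\Lambda(l)=2\sum_{j\le l}\frac{R_{j-1}}j-2R_l-\frac{2R_l^2}l+\sum_{j\le l}\frac{E_j^2-2E_j+2(E_j-1)R_{j-1}}{j}.$$
The last sum is a martingale whose $j$th increment has variance $O(1/j)$. By martingale convergence and Kronecker's lemma it is $o(\log l)$ almost surely. Also $R_l^2/l=O(\log\log l)$ almost surely.

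By Komlós, Major and Tusnády (1976), partial sums of i.i.d. standardized variables with a moment generating function finite near zero can be coupled to a standard Brownian motion with error $O(\log l)$ almost surely. Let $B_0$ be such a Brownian motion for $R_l$. The assertion then holds with
$$B(t)=\int_0^t\frac{B_0(u)}u\,du-B_0(t)=\int_0^t\big(\log(t/u)-1\big)\,dB_0(u).$$
The second expression shows that $B$ has covariance $\min(s,t)$. This transformation of Brownian motion is classical; see Jeulin and Yor (1990). ∎

**LEMMA 9.** *Almost surely, $\sup_{n,p}|\hat\mu(p)|<\infty$. Almost surely, as $p\to0$ and $np\to\infty$, with $l=\lfloor np\rfloor$, we have $\hat\mu(p)\to\mu^0$ and*
$$M_n^{(i)}(l)=\gamma^iN_i(l)+(c_i+o(1))a(p), \tag{3.4}$$
$$\hat b(p)=(1+o(1))b(p)+2\gamma^2\frac{B(np)}{np}+O\Big(\frac{\log^2(np)}{np}\Big). \tag{3.5}$$

*Proof.* For each $l$, the ratios $V_j=\Gamma_j/\Gamma_{l+1}$, $j\le l$, form an ordered uniform sample independent of $\xi_{l+1}$. A fourth moment bound and the Borel–Cantelli lemma give $l^{-1}\sum_j\omega(V_j)\to\int_0^1\omega$ almost surely, for each $\omega\in L^4(0,1)$. In particular $N_i(l)\to i!$. Since $r$ is bounded, the first assertion follows.

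By the strong law, $\xi_{l+1}/p\to1$. By (3.1), the $j$th log-excess is therefore
$$-\gamma\log V_j+a(p)\{(1-V_j^\beta)/\beta+o(1)\},$$
uniformly in $j\le l$. Taking powers and averaging gives (3.4). The rest follows from (3.2), Lemma 8 and $l/(np)=1+O(1/(np))$. ∎

*Proof of (2.1) and Theorem 1.* By asymptotic inversion, choose $k^\circ\in RV_\kappa$ with
$$k^\circ(m)\,b\big(k^\circ(m)/m\big)^2\to2\gamma^4/\beta .$$
Let $f(s)=1/s+s^{2\beta}/(2\beta)$, with $f(0)=f(\infty)=\infty$. Its unique minimizer is $1$, and $f''(1)=1+2\beta$. We claim that if $m\to\infty$, $k\in\mathcal K_m$ and $k/k^\circ(m)\to s\in[0,\infty]$, then
$$\frac{k^\circ(m)\,Q_F(m,k)}{4\gamma^4}\to f(s). \tag{3.6}$$

For $0<s<\infty$ this follows from Lemma 7, regular variation, (3.3) and boundedness of the integrand. For $s=\infty$, restrict the expectation to $k/(2m)\le P_k\le2k/m$. There $w_k\ge0$, and $k^\circ(m)b(P_k)^2\to\infty$ by Potter's bounds. For $s=0$ we have $P_k\to0$ in probability, so $kQ_F(m,k)$ is bounded away from zero by Lemma 7. This proves (3.6), and hence $\bar k\sim k^\circ$.

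The same argument, without the average over $P_k$, applies to (1.2). Together with (3.2) it gives
$$k_0\,a(k_0/n)^2\to C_0:=\frac{\gamma^2(1+\beta)^2}{2\beta},\qquad \bar k(n)\,a(\bar k(n)/n)^2\to C_0\frac{(1+\beta)^2}{\beta^2}. \tag{3.7}$$
Thus $k_0/\bar k\to(\beta/(1+\beta))^{2/(1+2\beta)}=h(\kappa)$, which proves (2.1).

For (i), Potter's bounds and Brownian scaling give
$$\max_{L_n\le m\le n/L_n}\sqrt{k^\circ(m)}\ \sup_{t\ge k^\circ(n)}\frac{|B(t)|+\log^2t}{t}\xrightarrow{p}0 .$$
Every subsequence has a further subsequence along which this convergence is almost sure. Fix an outcome for which it and Lemma 9 hold, and take any $m=m(n)\in[L_n,n/L_n]$. By (3.5),
$$\sqrt{k^\circ(m)}\,\hat b(p)=(1+o(1))\sqrt{k^\circ(m)}\,b(p)+o(1)$$
whenever $p\to0$ and $p\ge k^\circ(n)/n$. Since $k^\circ(n)/n=o(k^\circ(m)/m)$, the proof of (3.6) for $s>0$ applies to $Q$.

The proof for $s=0$ applies as well. Indeed $\Pr(nP_k\le C)\le Cm/n\to0$ for each $C$, so $\hat\mu(P_k)\to\mu^0$ in probability. Hence $k^*(m)/k^\circ(m)\to1$. The sequence $m(n)$ was arbitrary, and (i) follows.

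The "if" part of (ii) follows from (i). For the converse, pass to a subsequence with $m/n\to\theta\in(0,1]$. Put $k=\bar k(m)$, $K=kn/m$ and $B_K(s)=B(Ks)/\sqrt K$. Lemmas 7 and 9, (3.3) and the continuity of Brownian paths give
$$\frac{kQ(m,j)}{4\gamma^4}=\frac1s+\Big(\frac{s^\beta}{\sqrt{2\beta}}-\sigma\sqrt\theta\,\frac{B_K(s)}s\Big)^2+o_p(1),$$
uniformly in $s=j/k\in[1/2,3]$. Wiener measure has full support. So, with a positive probability not depending on $n$, the squared term is below $1/10$ throughout $[1/2,3]$. Since $1/3+1/10<1/2$, it follows that $\liminf\Pr(k^*(m)\notin[k/2,2k])>0$. ∎

*Proof of Theorem 2.* Put $K=k/\theta$ and $B_K(s)=B(Ks)/\sqrt K$. In both cases $\theta k^{5/2}\to\infty$, so eventually $k\le K\le k^{7/2}$. Write
$$\Phi(j)=\frac{kQ(m,j)}{4\gamma^4},\qquad\Phi_F(j)=\frac{kQ_F(m,j)}{4\gamma^4},\qquad u_j=\frac jk-1,\qquad S_j=\frac{mP_j}k,$$
and let $\nabla$ be the forward difference in $j$. By Theorem 1 there is a sequence $\epsilon_n\to0$, with $\epsilon_n/(\delta+k^{-1/2})\to\infty$, such that $|u_{k^*(m)}|\le\epsilon_n/2$ with probability tending to one. The estimates below are uniform in $|u_j|\le\epsilon_n$.

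*Step 1: the deterministic part.* Let $\partial$ denote the operator $p\,d/dp$. By (2.2), $\partial r=-a\sim\beta r$ and $\partial^2r\sim\beta^2r$. So for $d=1,2$, (3.1) holds with $\partial^dr$ in place of $r$ and with the limit multiplied by $\beta^d$. Differentiation under the integral gives $\partial^d\mu_i=(\beta^dc_i+o(1))a$ and $\partial^db\sim\beta^db$. Consequently
$$g(s):=\frac{\sqrt k\,b(sk/m)}{2\gamma^2}\to-\frac{\sigma s^\beta}{\sqrt{2\beta}},\qquad\mu(sk/m)\to\mu^0\qquad\text{in }C^2[1/2,2]. \tag{3.8}$$

The variable $S_j$ has the law of $S_{j+1}e^{-E/(j+1)}$, with $E$ an independent standard exponential variable. For a $C^2$ function $\omega$ supported in $[1/2,2]$, integration by parts in $E$ yields
$$\nabla\mathrm E^*\omega(S_j)=\frac{\mathrm E^*[S_j\omega'(S_j)]}{j+1},\qquad\nabla^2\mathrm E^*\omega(S_j)=\frac{\mathrm E^*[S_j^2\omega''(S_j)]}{(j+1)(j+2)} .$$
By Lemma 7,
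$$\Phi_F(j)=\mathrm E^*g(S_j)^2+\frac1{4\gamma^4}\sum_{i=1}^3kj^{-i}\,\mathrm E^*w^{(i)}\big(\mu(S_jk/m)\big).$$
Multiply each integrand by a fixed smooth function supported in $[1/2,2]$ and equal to one near $1$. By (3.3) this changes $\Phi_F$ by $O(ke^{-ck})$. The two identities, (3.8) and the product rule for differences give
$$k^2\nabla^2\Phi_F(j)\to f''(1)=1+2\beta.$$
Since $k$ minimizes $\Phi_F$, we have $\nabla\Phi_F(k-1)\le0\le\nabla\Phi_F(k)$, so $\nabla\Phi_F(k)=O(k^{-2})$. Summation gives
$$k\nabla\Phi_F(j)=(1+2\beta+o(1))u_j+O(1/k). \tag{3.9}$$

*Step 2: a finer expansion of the empirical moments.* Put $\eta=K^{-9/20}$. Since $K^{1/20}\le k^{7/40}$,
$$\eta=o(\theta^{1/2}k^{-1/4}). \tag{3.10}$$
Let $K/3\le l\le2K$ and $i\le4$. Condition on $\xi_{l+1}=y\in[k/(4m),3k/m]$. Then $M_n^{(i)}(l)-\gamma^iN_i(l)$ is an average of $l$ i.i.d. variables with mean $\mu_i(y)-\mu_i^0$. By (3.1) and (3.7), each is at most $Ck^{-1/2}(1+|\log V|)^3$ in absolute value, with $V$ uniform.

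The Marcinkiewicz–Zygmund inequality bounds the 40th central moment of this average by $C(kK)^{-20}$. A deviation larger than $k^{-1/2}\eta$ therefore has probability $O(K^{-2})$, and we may take a union bound over $l$. In the same way, $N_i(l)-i!$ and $n\xi_{l+1}/l-1$ are $O_p(\eta)$ uniformly in $l$.

Now use $\partial\mu_i=O(|a|)$ to replace $\xi_{l+1}$ by $p=sk/m$, where $l=\lfloor Ks\rfloor$. Uniformly in $s\in[1/2,2]$,
$$\hat\mu_i(p)=\mu_i(p)+\gamma^i(N_i(l)-i!)+O_p(k^{-1/2}\eta).$$
As $\mu_1(p)=\gamma+O(k^{-1/2})$, this gives $\hat b(p)=b(p)+\gamma^2\Lambda(l)+O_p(k^{-1/2}\eta)$. Since $K^{-1}\log^2K=o(k^{-1/2}\eta)$, Lemma 8 yields
$$\frac{\sqrt k\,\hat b(p)}{2\gamma^2}=g(s)+\sqrt\theta\,\frac{B_K(s)}s+O_p(\eta),\qquad\hat\mu(p)-\mu(p)=O_p(\eta). \tag{3.11}$$

*Step 3: the random part of the criterion.* On $[1/2,2]$ define
$$Y(s)=2g(s)B_K(s)/s+\sqrt\theta\,B_K(s)^2/s^2 .$$
Let $W_n(u)=-\sigma\{B_K(1+u)-B_K(1)\}$ for $u\ge-1$, extended to a two-sided Brownian motion on $\mathbb R$. By (3.8), uniformly in $u\in[-1/2,1]$,
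$$Y(1+u)=Y(1)+\sqrt{2/\beta}\,W_n(u)+\zeta(u),\qquad|\zeta(u)|\le O_p(1)|u|+o_p(1)|W_n(u)|. \tag{3.12}$$
For other $u$, define $Y$ by (3.12) with $\zeta(u)=0$. Lemmas 7 and 9, (3.3) and (3.11) give
$$\Phi(j)=\Phi_F(j)+\sqrt\theta\,\mathrm E^*Y(S_j)+e(j), \tag{3.13}$$
where
$$e(j)=\mathrm E^*e_0(S_j)+\sum_{i=1}^3kj^{-i}\,\mathrm E^*e_i(S_j)+O_p(ke^{-ck}).$$
The functions $e_i$ do not depend on $j$, vanish outside $[1/2,2]$, and have supremum norm $O_p(\eta)$.

The density of $P_{j+1}$ relative to that of $P_j$, evaluated at $P_j$, is $1+\pi_j$, where
$$\pi_j=\frac{mP_j-j-1}{(j+1)(1-P_j)},\qquad\mathrm E^*\pi_j=0,\qquad\mathrm E^*\pi_j^2=\frac m{(j+1)(m-j-2)}\sim\frac1k .$$
Thus $\nabla\mathrm E^*\omega(S_j)=\mathrm E^*[\omega(S_j)\pi_j]$ without any smoothness of $\omega$. It follows that
$$e(j)=O_p(\eta),\qquad\nabla e(j)=O_p(\eta/\sqrt k). \tag{3.14}$$

*Step 4: rescaling.* Take $\lambda=\delta$ in case (i) and $\lambda=k^{-1/2}$ in case (ii). In both cases $\delta/\lambda$ and $1/(\lambda\sqrt k)$ are bounded. Put
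$$t_j=u_j/\lambda,\qquad\tilde t_j=(S_j-1)/\lambda,\qquad\widetilde W(t)=W_n(\lambda t)/\sqrt\lambda .$$
Then $\mathrm E^*|\tilde t_j-t_j|^4=O(1)$. The process $\widetilde W$ is a standard two-sided Brownian motion, so $\sup_t|\widetilde W(t)|/(1+|t|)=O_p(1)$. Summing (3.9) and using (3.12)–(3.14), we obtain
$$\frac{2\{\Phi(j)-\Phi(k)\}}{(1+2\beta)\lambda^2}=(1+o(1))t_j^2+\Big(\frac\delta\lambda\Big)^{3/2}\mathrm E^*\big[\widetilde W(\tilde t_j)-\widetilde W(\tilde t_k)\big]+o_p(1)(1+|t_j|). \tag{3.15}$$
Here we used $\delta^{3/2}=2\sqrt{2\theta/\beta}/(1+2\beta)$. For the remainder we used that $1/(k\lambda)$, $\sqrt\theta/\lambda$ and, by (3.10), $\eta/\lambda^2$ all tend to zero.

The expectation in (3.15) is $O_p(1)(1+|t_j|)$, and the left side is nonpositive at $j=k^*(m)$. Hence $t_{k^*(m)}$ is $O_p(1)$ in case (i) and $o_p(1)$ in case (ii).

*Step 5: case (i).* Let $\omega$ be continuous with at most linear growth. If $t_j\to t$, then $\tilde t_j\xrightarrow{d}N(t,\tau^2)$, and by uniform integrability
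$$\mathrm E^*\omega(\tilde t_j)\to\int\omega(t+\tau z)\varphi(z)\,dz .$$
This holds for every convergent sequence $t_j$, so the convergence is uniform on compact sets. The law of $\widetilde W$ does not depend on $n$, and the mesh of the points $t_j$ tends to zero. Therefore (3.15), as a step function of $t$, converges in distribution, uniformly on compact sets, to the process defining $Z_\tau$ minus its value at zero.

This limit is continuous and tends to infinity with $|t|$. A continuous Gaussian process on $\mathbb R$ whose increments have nonzero variance almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). Under locally uniform convergence to such a limit, tight minimizers converge in distribution to its minimizer (*ibid.*, Theorem 2.7). This proves (i).

*Step 6: case (ii).* By Step 4 we may restrict to $|t_j|\le\epsilon_n'$ for a deterministic $\epsilon_n'\to0$. For such $j$, the pair $(\tilde t_j,\sqrt k\,\pi_j)$ converges in law to $(Z,Z)$, with $Z$ standard normal. Its components are bounded in $L^4$ and $L^2$, respectively. The uniform integrability argument of Step 5 gives, uniformly in these $j$,
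$$\mathrm E^*\big[\widetilde W(\tilde t_j)\sqrt k\,\pi_j\big]=I+o_p(1),\qquad I=\int\widetilde W(z)\,z\varphi(z)\,dz=\int\varphi\,d\widetilde W .$$
The variable $I$ is centered normal with variance $1/(2\sqrt\pi)$. By (3.12) and the Cauchy–Schwarz inequality, $\mathrm E^*[\zeta(S_j-1)\sqrt k\,\pi_j]=o_p(k^{-1/4})$.

Take differences in (3.13), and use (3.9), (3.10), (3.14) and $1/k=o(\theta^{1/2}k^{1/4})$. The result is
$$k\nabla\Phi(j)=(1+2\beta+o(1))u_j+\theta^{1/2}k^{1/4}\big\{\sqrt{2/\beta}\,I+o_p(1)\big\}.$$
Since $\nabla\Phi(k^*(m)-1)\le0\le\nabla\Phi(k^*(m))$, we conclude that
$$\theta^{-1/2}k^{-1/4}u_{k^*(m)}=-\frac{\sqrt{2/\beta}}{1+2\beta}\,I+o_p(1).$$
This proves (ii). ∎

*Proof of Corollary 3.* Since $r(p)=-\int_0^pa(u)\,du/u$, the expansions (3.2) now give
$$b(p)=c'p^\beta\big(1+O(p^{\min(\varepsilon,\beta)})\big),\qquad\mu(p)=\mu^0+O(p^\beta),$$
with $c'\ne0$. Take $k^\circ(m)=C_*m^\kappa$. By Lemma 7 and the beta moment bound, the left side of (3.6) equals $f(k/k^\circ)+O(m^{-2\varepsilon'})$, uniformly for $k/k^\circ\in[1/2,2]$. Here $\varepsilon'\in(0,\kappa)$ depends only on $\rho$ and $\varepsilon$. The analogous statement holds for (1.2). As $f''(1)>0$,
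$$\bar k(m)=C_*m^\kappa(1+O(m^{-\varepsilon'})),\qquad k_0(n)=h(\kappa)C_*n^\kappa(1+O(n^{-\varepsilon'})).$$

For small $\varepsilon_0$ we have $n_2^{-\varepsilon'}=o(\delta)$, and Theorem 2(i) applies with $\tau=0$ to both $n_1$ and $n_2$. The relative error of $k^*(n_2)$ is $O_p(\delta^2)$. Thus
$$k^*(n_1)=C_*n_1^\kappa(1+\delta Z^{(n)}),\qquad k^*(n_2)=C_*n_2^\kappa(1+o_p(\delta)),$$
where $Z^{(n)}\xrightarrow{d}Z_0$. It follows that
$$\check\kappa-\kappa=O_p\big(\delta/\log(n/n_1)\big)=o_p(\delta),\qquad\hat\kappa-\kappa=\frac{\log C_*+o_p(1)}{\log n_1}.$$
Substitution in (2.3) gives both limits. Finally, $h'>0$ on $(0,1)$. ∎

*Proof of Theorem 4.* For $i\ge2d+2$ let $\Delta_d(i)$ be $\hat\Delta_d(i)$ with $k^*$ replaced by $\bar k$. For smaller $i$ put $\Delta_d(i)=0$. By (2.1), $\Delta_d(i)\to0$ as $i\to\infty$ for each fixed $d$.

All resample sizes used in $\Psi$ lie in $[2^D,n/2^D]$. Theorem 1(i) therefore gives
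$$\max_{d\le D}\ \max_{3D\le i\le x-D}|\hat\Delta_d(i)-\Delta_d(i)|\xrightarrow{p}0 .$$
Hence $\Psi(d)\xrightarrow{p}2^{-d/3}$ for every fixed $d$, and so $\Psi(\hat d)\xrightarrow{p}0$. Consequently
$$\hat d\xrightarrow{p}\infty,\qquad\max_{3D\le i\le x-D}|\Delta_{\hat d}(i)|\xrightarrow{p}0. \tag{3.16}$$

Write $n=s2^x$ with $1\le s<2$. The selected resample sizes satisfy $n_1\sim s2^{x-\hat d}$ and $n_2\sim s2^{x-2\hat d}$. By (3.16) they lie in $[L_n,n/L_n]$ with probability tending to one, for some deterministic $L_n\to\infty$. Theorem 1(i), (2.1) and the uniform convergence theorem give $\hat\kappa\xrightarrow{p}\kappa$ and
$$\log\frac{\hat k_0(n;n_1)}{k_0(n)}=\Delta_{\hat d}(x)+o_p(1). \tag{3.17}$$
It remains to show that $\Delta_{\hat d}(x)\xrightarrow{p}0$. The rounding then has no effect.

For (i), define the nonrandom sets
$$\mathcal B_{d,l}=\{i\ge1:|\Delta_d(i)|>1/l\},\qquad d,l\in\mathbb N.$$
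Let $\mathcal E_F$ consist of those $x$ which, for some $d,l\le D(x)$, are among the $4D(x)$ smallest elements of $\mathcal B_{d,l}$. Since $D$ is nondecreasing, $\#(\mathcal E_F\cap[1,x])\le4D(x)^3$.

Fix $l$ and take $n$ so large that $l\le D$. By (3.16), with probability tending to one, $\mathcal B_{\hat d,l}$ does not meet $[3D,x-D]$. It then has at most $4D$ elements in $[1,x]$. On this event, $x\in\mathcal B_{\hat d,l}$ implies $x\in\mathcal E_F$. So $\Pr(|\Delta_{\hat d}(x)|>1/l)\to0$ along $x\notin\mathcal E_F$, which proves (i).

For (ii), regular variation gives $\psi(y+1)-\psi(y)\to\rho$. As $\psi''\to0$, it follows that $\psi'\to\rho$. By (3.7), the number $y_m=\log(m/\bar k(m))$ satisfies $H(y_m)=\log m+o(1)$, where $H(y)=y-2\psi(y)+\text{const}$. Now $H'\to1+2\beta$ and $H''(y)=O(1/y)$. Near infinity, $H^{-1}(z)$ therefore has a bounded derivative and a second derivative $O(1/z)$, and
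$$\log\bar k(m)=\log m-H^{-1}(\log m)+o(1).$$
Hence $\max_{d\le D}|\Delta_d(x)|=O(D^2/x)+o(1)\to0$. ∎

*Proof of Corollary 5.* By (3.4), as $l\to\infty$ and $l/n\to0$,
$$\gamma_n(l)-\gamma=\gamma\frac{R_l}l+\Big(\frac1{1+\beta}+o(1)\Big)a(l/n).$$
If $\hat k/k_0\xrightarrow{p}1$, Kolmogorov's maximal inequality gives $R_{\hat k}-R_{k_0}=o_p(\sqrt{k_0})$. Both assertions follow from (3.7) and the central limit theorem. ∎

*Proof of Proposition 6.* We perturb the far tail, in the manner of Hall and Welsh (1984), and join infinitely many perturbations into one distribution, in the manner of Devroye (1983).

Let $\nu\le0$ be a nonincreasing $C^1$ function on $[0,\infty)$ with $\nu'\to0$, and put $\alpha_\nu(z)=\exp(-\beta z/\gamma+\nu(z))$. Let $\log X$ have hazard rate $1/(\gamma+\alpha_\nu)$ on $[0,\infty)$ and survival function $G_\nu$. Then (2.2) holds with $A(t)=\alpha_\nu(\log U(t))$. Moreover
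$$G_\nu(z)e^{z/\gamma}=\exp\int_0^z\frac{\alpha_\nu}{\gamma(\gamma+\alpha_\nu)}$$
is bounded and converges as $z\to\infty$, uniformly in $\nu$. For large $n$, define $y_\nu(n)$ by $nG_\nu(y)\alpha_\nu(y)^2=C_0$, and put $k_\nu(n)=nG_\nu(y_\nu(n))$. By (3.7), $k_\nu(n)\sim k_0(n)$.

Suppose, for a contradiction, that for each such $\nu$ we have $\tilde k_n/k_\nu(n)\xrightarrow{p}1$ outside a set of natural density zero. Fix a smooth nondecreasing $\omega$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Start with $\nu_0=0$. Given an ultimately constant $\nu_{l-1}$ and a large integer $N$, put
$$z=y_{\nu_{l-1}}(N)-l-2\gamma,\qquad\nu=\nu_{l-1}-\omega\big((\,\cdot-z)/l\big).$$
Beyond $z+l$ we have $\alpha_\nu=\alpha_{\nu_{l-1}}/e$, while $G_\nu/G_{\nu_{l-1}}\to1$ uniformly as $N\to\infty$. Let $c_*=2/(1+2\beta)<2$. Then, uniformly in $N\le n\le2N$,
$$y_\nu(n)=y_{\nu_{l-1}}(n)-\gamma c_*+o(1),\qquad k_\nu(n)/k_{\nu_{l-1}}(n)\to e^{c_*}.$$

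Let $\Omega_n=\{e^{-c_*/2}\le\tilde k_n/k_\nu(n)\le e^{c_*/2}\}$. By our supposition, $\Pr_{\nu_{l-1}}(\Omega_n)\to0$ as $N\to\infty$, uniformly over a set of at least $N/2$ integers $n\in[N,2N]$.

The hazard rates $\lambda_1$ and $\lambda_0$ belonging to $\nu$ and $\nu_{l-1}$ agree below $z$. The Kullback–Leibler divergence of the two samples is therefore
$$\mathrm{KL}=n\int_z^\infty G_\nu\Big(\lambda_1\log\frac{\lambda_1}{\lambda_0}-\lambda_1+\lambda_0\Big)\le Cn\int_z^\infty G_{\nu_{l-1}}\alpha_{\nu_{l-1}}^2\le C_l,$$
with $C_l$ independent of $N$. The inequality
$$\Pr\nolimits_\nu(\Omega_n)\,\log\frac1{\Pr_{\nu_{l-1}}(\Omega_n)}\le\mathrm{KL}+\log2$$
shows that, for $N=N_l$ large enough, $\Pr_\nu(\Omega_n)\le1/4$ on a set $I_l\subset[N_l,2N_l]$ of at least $N_l/2$ integers. Call the resulting function and point $\nu_l$ and $z_l$. For $l\ge2$, take $N_l>2N_{l-1}$ so large that also
$$z_l>\max\{z_{l-1}+l,\ y_{\nu_{l-1}}(2N_{l-1})\},\qquad2N_{l-1}G_{\nu_{l-1}}(z_l)\le1/4 .$$

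The limit $\nu_\infty=\lim\nu_l$ is admissible, because its derivative is $O(1/l)$ on $[z_l,z_l+l]$ and zero outside these intervals. It equals $\nu_l$ on $[0,z_{l+1}]$. For $n\in I_l$, therefore, $k_{\nu_\infty}(n)=k_{\nu_l}(n)$, and the two sample laws differ by at most $1/4$ in total variation. Thus $\Pr_{\nu_\infty}(\Omega_n)\le1/2$ for all $n\in\bigcup_lI_l$. This set has upper density at least $1/4$, which contradicts the supposition for $\nu_\infty$. ∎

## 4. EXAMPLES

The calculations in this section are consequences of the theorems. No simulations are reported.

### 4.1. Student and Fréchet Distributions

Suppose (2.2) holds with $A(t)\sim ct^\rho$, and let $m=\lfloor n^\alpha\rfloor$. Put
$$\alpha_1=\frac{1+2\beta}{1+7\beta},\qquad\alpha_2=\frac{1+2\beta}{1+5\beta}.$$
Theorem 2 gives a normal limit for $\alpha_1<\alpha<\alpha_2$ and Chernoff's distribution for $\alpha_2<\alpha<1$. At $\alpha=\alpha_2$ the limit is $Z_\tau$ for some $\tau>0$. For the i.i.d. models simulated by DHPV the values are as follows.

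| Distribution | $\beta$ | $\alpha_1$ | $\alpha_2$ | $\delta/(m/n)^{1/3}$ |
|---|---|---|---|---|
| Student(1) | 2 | 1/3 | 5/11 | 0.54 |
| Fréchet | 1 | 3/8 | 1/2 | 0.96 |
| Student(4) | 1/2 | 4/9 | 4/7 | 1.59 |
| Student(11) | 2/11 | 3/5 | 5/7 | 2.87 |

In the cube root range, halving the relative error of $k^*(m)$ requires an eightfold increase of $n/m$.

### 4.2. Slowly Varying Factors

Let $A(t)=t^\rho\log t$. By (3.7), $\bar k(m)\sim Cm^\kappa(\log m)^{-2/(1+2\beta)}$. For $n_1=\lfloor n^{1-\varepsilon}\rfloor$ with $0<\varepsilon<1/2$, Theorem 1 gives
$$\frac{\hat k_0(n;n_1)}{k_0(n)}\xrightarrow{p}\Big(\frac{1-2\varepsilon}{(1-\varepsilon)^2}\Big)^{2/(1+2\beta)}<1 .$$
So the double bootstrap with these resample sizes is inconsistent. With the data-driven resample size it is consistent along all $n$, by Theorem 4(ii). The same part of the theorem covers $ct^\rho(\log t)^s$ for real $s$, $ct^\rho\exp\{\pm(\log t)^s\}$ for $0<s<1$, and $ct^{\rho\pm1/\log\log t}$.

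## REFERENCES

1. L. R. Belzile and A. C. Davison, Choosing the threshold in extreme value analysis, arXiv:2606.28540, 2026.
2. P. Bertail, D. N. Politis, and J. P. Romano, On subsampling estimators with unknown rate of convergence, *J. Amer. Statist. Assoc.* **94** (1999), 569–579.
3. P. J. Bickel and A. Sakov, On the choice of $m$ in the $m$ out of $n$ bootstrap and confidence bounds for extrema, *Statist. Sinica* **18** (2008), 967–985.
4. N. H. Bingham, C. M. Goldie, and J. L. Teugels, "Regular Variation," Cambridge Univ. Press, Cambridge, 1987.
5. S. Boucheron and M. Thomas, Tail index estimation, concentration and adaptivity, *Electron. J. Statist.* **9** (2015), 2751–2792.
6. P. Bühlmann and B. Yu, Analyzing bagging, *Ann. Statist.* **30** (2002), 927–961.
7. A. Carpentier and A. K. H. Kim, Adaptive and minimax optimal estimation of the tail coefficient, *Statist. Sinica* **25** (2015), 1133–1144.
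8. H. Chernoff, Estimation of the mode, *Ann. Inst. Statist. Math.* **16** (1964), 31–41.
9. J. Danielsson, L. de Haan, L. Peng, and C. G. de Vries, Using a bootstrap method to choose the sample fraction in tail index estimation, *J. Multivariate Anal.* **76** (2001), 226–248.
10. L. de Haan and A. Ferreira, "Extreme Value Theory: An Introduction," Springer, New York, 2006.
11. L. Devroye, On arbitrarily slow rates of global convergence in density estimation, *Z. Wahrsch. Verw. Gebiete* **62** (1983), 475–483.
12. G. Draisma, L. de Haan, L. Peng, and T. T. Pereira, A bootstrap-based method to achieve optimality in estimating the extreme-value index, *Extremes* **2** (1999), 367–404.
13. H. Drees, A. Janßen, S. I. Resnick, and T. Wang, On a minimum distance procedure for threshold selection in tail analysis, *SIAM J. Math. Data Sci.* **2** (2020), 75–102.
14. H. Drees and E. Kaufmann, Selecting the optimal sample fraction in univariate extreme value estimation, *Stochastic Process. Appl.* **75** (1998), 149–172.
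15. M. I. Gomes and O. Oliveira, The bootstrap methodology in statistics of extremes: choice of the optimal sample fraction, *Extremes* **4** (2001), 331–358.
16. P. Hall, Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems, *J. Multivariate Anal.* **32** (1990), 177–203.
17. P. Hall and A. H. Welsh, Best attainable rates of convergence for estimates of parameters of regular variation, *Ann. Statist.* **12** (1984), 1079–1084.
18. P. Hall and A. H. Welsh, Adaptive estimates of parameters of regular variation, *Ann. Statist.* **13** (1985), 331–341.
19. B. M. Hill, A simple general approach to inference about the tail of a distribution, *Ann. Statist.* **3** (1975), 1163–1174.
20. T. Jeulin and M. Yor, Filtration des ponts browniens et équations différentielles stochastiques linéaires, *in* "Séminaire de Probabilités XXIV," Lecture Notes in Math. 1426, pp. 227–265, Springer, Berlin, 1990.
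21. J. Kim and D. Pollard, Cube root asymptotics, *Ann. Statist.* **18** (1990), 191–219.
22. J. Komlós, P. Major, and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. II, *Z. Wahrsch. Verw. Gebiete* **34** (1976), 33–58.
23. J. Lederer, A. Sabourin, and M. Taheri, Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees, arXiv:2505.22371, 2025.
24. D. J. Nordman and S. N. Lahiri, Convergence rates of empirical block length selectors for block bootstrap, *Bernoulli* **20** (2014), 958–978.
25. Y. Qi, Bootstrap and empirical likelihood methods in extremes, *Extremes* **11** (2008), 81–97.
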